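# A Short Convergence Proof for an Inertial Proximal-Gradient Penalization Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** Boţ, Csetnek and Nimana introduced an inertial proximal-gradient penalization scheme for minimizing a composite convex function over the minimizers of a smooth convex function. Under a subdifferential sum formula, the Attouch–Czarnecki condition and bounds on the parameters, they proved that the iterates converge weakly to a solution and that the objective values converge to the optimal value. We derive their theorem in full from a single one-parameter inequality, used at the two endpoints of the parameter range. The proof needs only part of their hypotheses. In particular, the objective may be unbounded from below.

**Keywords** Bilevel optimization · Proximal-gradient algorithm · Inertial algorithm · Penalization · Lyapunov sequence

**Mathematics Subject Classification (2010)** 47H05 · 65K05 · 90C25

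## 1 Introduction and Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The functions $h,g:\mathcal H\to\mathbb R$ are convex and differentiable, and their gradients are Lipschitz continuous with constants $L_h,L_g>0$. We suppose that $C:=\arg\min g$ is nonempty and normalize $g$ so that $\min g=0$. The problem of interest is

$$\min_{x\in C}\ f(x)+h(x). \tag{1}$$

Its optimal value $m$ is assumed to be finite and its solution set $\mathcal S$ to be nonempty.

Penalty methods for (1) of the kind studied here go back to the dynamical system of Attouch and Czarnecki [2]. Discrete versions without inertia were analyzed in [4, 11, 12, 13], and inertial versions for smooth data in [3] (continuous time) and [8] (discrete time). For the composite problem (1), Boţ, Csetnek and Nimana [7] proposed the following method.

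**Algorithm 1** *Initialization:* Fix $\alpha\in[0,1)$, positive step sizes $\{\lambda_n\}_{n=1}^\infty$, positive penalization parameters $\{\beta_n\}_{n=1}^\infty$ and points $x_0,x_1\in\mathcal H$.

*Iterative step:* For $n\ge1$ compute

$$x_{n+1}:=\operatorname{prox}_{\lambda_nf}\big(x_n+\alpha(x_n-x_{n-1})-\lambda_n\nabla h(x_n)-\lambda_n\beta_n\nabla g(x_n)\big).$$

Under the hypotheses recalled in Remark 1, their main result [7, Theorem 1] states that $x_n$ converges weakly to a point of $\mathcal S$ and that $f(x_n)+h(x_n)\to m$. Later work on inertial penalty schemes includes [9], where non-ergodic convergence for bilevel minimization is obtained under inf-compactness, and [14], where the forward step is taken at the extrapolated point and the weak convergence is ergodic. We know of no proof of the theorem for Algorithm 1 other than the original one.

That proof passes through six lemmas. It estimates the distance to a solution by cocoercivity, controls the resulting gradient terms, applies a lemma on second-order recursions twice, and needs a separate estimate to identify the limit of the objective values.

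The proof below needs none of these steps. We compare $x_{n+1}$ with the point $(1-s\lambda_n)x_n+s\lambda_nu$, where $u\in\mathcal S$ and $s$ ranges over an interval $[0,K]$. The gradients cancel, and what remains is a first-order recursion for a sequence $E_n+sW_n$. The choice $s=K$ gives boundedness and all the summability we need. The choice $s=0$ then shows that $E_n$ and $W_n$ converge separately.

The ingredients have precedents.

- The closest in method is the work of Boţ, Chenchene, Csetnek and Hulett [6, Section 2]. For a non-inertial scheme with polynomial regularization parameters, they combine the proximal-gradient inequalities at the iterate and at a solution into a one-parameter family of energies, and compare two members of the family.
- Testing at a convex combination is familiar from accelerated methods (see [10]).
- The sequence $E_n$ is a discrete form of the rescaled energy of [3], with the penalty weight used in [7]. We bound its limit as in [3].
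- The sequence $W_n$ is a discrete form of a quantity used by Alvarez [1] for the heavy ball system.
- The Fenchel estimate in Lemma 3, including the splitting of the penalty term into halves, comes from [2].

Our contribution is a choice of test point and of Lyapunov sequences for which these ideas give the whole theorem of [7] at once.

We use the standard notation of [5]. Thus $\operatorname{prox}_{\lambda f}(x)$ is the unique point $y$ with $x-y\in\lambda\partial f(y)$, and $g^*(p)=\sup_x\{\langle p,x\rangle-g(x)\}$ is the conjugate of $g$. The indicator function, support function and normal cone of $C$ are $\delta_C$, $\sigma_C$ and $N_C=\partial\delta_C$. If $p\in N_C(u)$, then $\sigma_C(p)=\langle p,u\rangle$. The Descent Lemma [5, Theorem 18.15] states that a convex function $\psi$ with $L$-Lipschitz gradient satisfies

$$\psi(y)\le\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\forall x,y\in\mathcal H.$$

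## 2 Technical Lemmas

The following hypotheses are in force in Lemmas 1 and 3.

**Assumption 1**

(I) $\partial(f+\delta_C)=\partial f+N_C$.

(II) There are $K>0$, $c>1$ and $\theta\in(0,1)$ such that, for every $n\ge1$,

$$\frac{L_h+\beta_nL_g}{2}+\frac{\alpha-1}{\lambda_n}\le-K-c,\qquad \alpha\Big(\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big)\le2, \tag{2}$$

$$\beta_{n+1}-\beta_n\le\theta K\lambda_{n+1}\beta_{n+1}. \tag{3}$$

(III) $\sum_{n=1}^\infty\lambda_n=+\infty$ and $\beta_n\to+\infty$.

(IV) $\sum_{n=1}^\infty\lambda_n\beta_n\big[g^*(p/\beta_n)-\sigma_C(p/\beta_n)\big]<+\infty$ for every $p\in\operatorname{ran}(N_C)$.

**Remark 1** The hypotheses of [7] consist of (I), (IV) and the following:

- condition (II), with $\theta=\eta_0/(1+\eta_0)$ for some $\eta_0>0$, and with the smaller bound $-(1+2\alpha)K-c$ in place of $-K-c$;
- $\{\lambda_n\}_{n=1}^\infty\in\ell^2\setminus\ell^1$, and $0<a\le\lambda_n\beta_n\le b<2/(L_g(1+\eta_0)^2)$ for some constants $a,b$ and all $n\geq 1$;
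- $f+h$ is bounded from below.

They give $\beta_n\ge a/\lambda_n\to+\infty$, so they imply Assumption 1. Hence Theorem 1 below contains [7, Theorem 1].

We abbreviate

$$F:=f+h-m,\qquad \Omega_n:=F+\beta_ng,\qquad L_n:=L_h+\beta_nL_g,$$

$$d_n:=x_n-x_{n-1},\qquad\gamma_n:=(1-\theta K\lambda_n)\beta_n.$$

The first inequality in (2), together with (3), yields

$$K\lambda_n\le1-\alpha,\qquad(1-\theta)\beta_n\le\gamma_n\le\beta_n,\qquad\gamma_{n+1}\le\beta_n\qquad\forall n\ge1. \tag{4}$$

Fix $u\in\mathcal S$, so that $F(u)=g(u)=0$. For $n\ge2$ we have $x_n\in\operatorname{dom}f$, and we define

$$E_n:=F(x_n)+\gamma_ng(x_n)+\frac{\alpha}{2\lambda_n}\|d_n\|^2,\qquad W_n:=\frac{1-\alpha}{2}\|x_n-u\|^2+\alpha\langle d_n,x_n-u\rangle.$$

Substituting $x_{n+1}-u=(x_n-u)+d_{n+1}$ in $W_{n+1}$ gives the identity

$$\langle\alpha d_n-d_{n+1},x_n-u\rangle=W_n-W_{n+1}+\frac{1+\alpha}{2}\|d_{n+1}\|^2. \tag{5}$$

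The next lemma is the only place where the iteration is used.

**Lemma 1** *For every $s\in[0,K]$ and $n\ge2$,*

$$E_{n+1}+sW_{n+1}+(c-1)\|d_{n+1}\|^2+s\lambda_n\Omega_n(x_n)\le E_n+sW_n+\theta K\lambda_n\beta_ng(x_n). \tag{6}$$

*Proof* Put $\psi:=h+\beta_ng$ and $z:=(1-s\lambda_n)x_n+s\lambda_nu$. By the definition of $x_{n+1}$, the vector $\lambda_n^{-1}(\alpha d_n-d_{n+1})-\nabla\psi(x_n)$ belongs to $\partial f(x_{n+1})$. Hence

$$f(x_{n+1})\le f(z)+\big\langle\lambda_n^{-1}(\alpha d_n-d_{n+1})-\nabla\psi(x_n),\,x_{n+1}-z\big\rangle.$$

The Descent Lemma and the inequality $\psi(x_n)\le\psi(z)+\langle\nabla\psi(x_n),x_n-z\rangle$ give

$$\psi(x_{n+1})\le\psi(z)+\langle\nabla\psi(x_n),x_{n+1}-z\rangle+\frac{L_n}{2}\|d_{n+1}\|^2.$$

We add these two inequalities. Since $s\lambda_n\in[0,1]$ and $\Omega_n(u)=0$, convexity gives $\Omega_n(z)\le(1-s\lambda_n)\Omega_n(x_n)$. Also $x_{n+1}-z=d_{n+1}+s\lambda_n(x_n-u)$. Therefore

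$$\begin{aligned}\Omega_n(x_{n+1})\le{}&(1-s\lambda_n)\Omega_n(x_n)+\frac{L_n}{2}\|d_{n+1}\|^2\\&+\frac1{\lambda_n}\langle\alpha d_n-d_{n+1},d_{n+1}\rangle+s\langle\alpha d_n-d_{n+1},x_n-u\rangle.\end{aligned}$$

For the first inner product we use $2\langle d_n,d_{n+1}\rangle\le\|d_n\|^2+\|d_{n+1}\|^2$. For the second we use (5) and $s(1+\alpha)/2\le K$. This leads to

$$\begin{aligned}\Omega_n(x_{n+1})+sW_{n+1}+s\lambda_n\Omega_n(x_n)\le{}&\Omega_n(x_n)+\frac{\alpha}{2\lambda_n}\|d_n\|^2+sW_n\\&+\Big[\frac{L_n}{2}+\frac{\alpha-2}{2\lambda_n}+K\Big]\|d_{n+1}\|^2.\end{aligned}$$

The first two terms on the right add up to $E_n+\theta K\lambda_n\beta_ng(x_n)$. On the left, $\gamma_{n+1}\le\beta_n$ gives $\Omega_n(x_{n+1})\ge E_{n+1}-\frac{\alpha}{2\lambda_{n+1}}\|d_{n+1}\|^2$. Collected on the right, the coefficient of $\|d_{n+1}\|^2$ is

$$\frac{L_n}{2}+\frac{\alpha-1}{\lambda_n}+K+\frac\alpha2\Big(\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big),$$

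which is at most $1-c$ by (2). $\square$

We pass to the limit in (6) by means of a standard fact about real sequences.

**Lemma 2** *Suppose that $a_{n+1}+b_n\le a_n+e_n$ for $n\ge2$, where $\{a_n\}$ is bounded from below, $b_n,e_n\ge0$ and $\sum e_n<+\infty$. Then $\{a_n\}$ converges and $\sum b_n<+\infty$.*

*Proof* The sequence $a_n+\sum_{k\ge n}e_k$ is bounded from below and decreases by at least $b_n$ at step $n$. $\square$

**Lemma 3** *For every $u\in\mathcal S$, the sequence $\{\|x_n-u\|\}$ converges. Moreover, $\{F(x_n)\}$ is bounded from below and $\{E_n\}$ converges to a limit $E_\infty\le0$.*

*Proof* By optimality of $u$, differentiability of $h$ and (I), we have $0\in\partial f(u)+\nabla h(u)+N_C(u)$. So there is $p\in N_C(u)$ with

$$F(x)\ge-\langle p,x-u\rangle\qquad\forall x\in\mathcal H. \tag{7}$$

Let $\varepsilon:=(1-\theta)/2$ and $q:=p/\varepsilon\in N_C(u)$, and put

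$$e_n:=\varepsilon\lambda_n\beta_n\big[g^*(q/\beta_n)-\sigma_C(q/\beta_n)\big].$$

By (IV), $\sum e_n<+\infty$. Since $\sigma_C(q/\beta_n)=\langle q/\beta_n,u\rangle$, the definition of $g^*$ gives

$$e_n\ge\lambda_n\big[\langle p,x-u\rangle-\varepsilon\beta_ng(x)\big]\qquad\forall x\in\mathcal H.$$

Taking $x=u$ shows that $e_n\ge0$. Taking $x=x_n$ and using (7) shows that

$$r_n:=\lambda_nF(x_n)+\varepsilon\lambda_n\beta_ng(x_n)+e_n\ge0.$$

*The choice $s=K$.* Write $V_n:=E_n+KW_n$. As $1-\theta=2\varepsilon$, inequality (6) becomes

$$V_{n+1}+(c-1)\|d_{n+1}\|^2+Kr_n+K\varepsilon\lambda_n\beta_ng(x_n)\le V_n+Ke_n. \tag{8}$$

Young's inequality and $K\lambda_n\le1-\alpha$ give

$$\frac{\alpha}{2\lambda_n}\|d_n\|^2+\alpha K\langle d_n,x_n-u\rangle\ge-\frac{\alpha K^2\lambda_n}{2}\|x_n-u\|^2\ge-\frac{\alpha K(1-\alpha)}{2}\|x_n-u\|^2.$$

Together with (7), this yields

$$V_n\ge\frac{K(1-\alpha)^2}{2}\|x_n-u\|^2-\|p\|\,\|x_n-u\|. \tag{9}$$

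Thus $\{V_n\}$ is bounded from below, and Lemma 2 applies to (8). It shows that $\{V_n\}$ converges and that

$$\sum_{n\ge2}\big(\|d_n\|^2+r_n+\lambda_n\beta_ng(x_n)\big)<+\infty. \tag{10}$$

Now $\{x_n\}$ is bounded by (9), so $\{F(x_n)\}$ and $\{E_n\}$ are bounded from below by (7).

*The choice $s=0$.* Inequality (6) gives $E_{n+1}\le E_n+\theta K\lambda_n\beta_ng(x_n)$. By (10) and Lemma 2, $\{E_n\}$ has a limit $E_\infty$. Moreover,

$$\lambda_nE_n\le r_n+\lambda_n\beta_ng(x_n)+\|d_n\|^2.$$

The right-hand side is summable while $\sum\lambda_n=+\infty$, so $E_\infty\le0$.

Finally, $W_n=(V_n-E_n)/K$ converges. Since $d_n\to0$ and $\{x_n\}$ is bounded, $\langle d_n,x_n-u\rangle\to0$. Hence $\|x_n-u\|$ converges. $\square$

## 3 Convergence of the Iterates and of the Objective Values

The last tool is the Opial lemma (see [5, Lemma 2.39]).

**Lemma 4** *Let $\{x_n\}$ be a sequence in $\mathcal H$ and let $D\subseteq\mathcal H$ be nonempty. If $\{\|x_n-u\|\}$ converges for each $u\in D$, and all weak sequential cluster points of $\{x_n\}$ belong to $D$, then $\{x_n\}$ converges weakly to an element of $D$.*

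**Theorem 1** *In the setting of Section 1, let Assumption 1 hold and let $\{x_n\}$ be generated by Algorithm 1. Then:*

(i) *$\{x_n\}$ converges weakly to a point of $\mathcal S$;*

(ii) *$f(x_n)+h(x_n)\to m$ and $\beta_ng(x_n)\to0$.*

*Proof* By (4) and Lemma 3,

$$F(x_n)+(1-\theta)\beta_ng(x_n)\le E_n\longrightarrow E_\infty\le0. \tag{11}$$

(i) Since $\{F(x_n)\}$ is bounded from below, (11) shows that $\{\beta_ng(x_n)\}$ is bounded. As $\beta_n\to+\infty$, we get $g(x_n)\to0$. Also $\limsup F(x_n)\le0$ by (11). The functions $g$ and $F$ are weakly lower semicontinuous, so every weak sequential cluster point $\bar x$ of $\{x_n\}$ satisfies $g(\bar x)\le0$ and $F(\bar x)\le0$. This means that $\bar x\in\mathcal S$. Lemmas 3 and 4 now give (i).

(ii) If $\bar x\in\mathcal S$ is the weak limit, then

$$0=F(\bar x)\le\liminf_{n\to\infty} F(x_n)\le\limsup_{n\to\infty} F(x_n)\le0.$$

Thus $F(x_n)\to0$, and (11) gives $\beta_ng(x_n)\to0$. $\square$

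The final remark shows how Assumption 1 can be met, and what is gained by weakening the hypotheses of [7].

**Remark 2** (i) Suppose that (I) holds and that $g\ge\frac\kappa2\operatorname{dist}^2(\cdot,C)$ for some $\kappa>0$. Taking conjugates gives $g^*-\sigma_C\le\frac1{2\kappa}\|\cdot\|^2$. For any $\alpha\in[0,1)$, choose $\nu\in(\frac12,1]$ and $0<\tau<2(1-\alpha)/L_g$, and set

$$\beta_n:=\frac{\tau(L_h+8)}{2(1-\alpha)-\tau L_g}+\tau n^\nu,\qquad\lambda_n:=\frac{\tau}{\beta_n}.$$

Since $(n+1)^\nu-n^\nu\le1$, condition (II) holds with $K=c=2$ and $\theta=\frac12$. Conditions (III) and (IV) follow from $\beta_n\to+\infty$, $\sum\beta_n^{-1}=+\infty$ and $\sum\beta_n^{-2}<+\infty$.

(ii) Take $f=0$, a nonzero continuous linear functional $h$, and $g=\frac12\operatorname{dist}^2(\cdot,C)$ with $C$ the closed unit ball. Theorem 1 applies with the parameters in (i), although $f+h$ is unbounded from below. For $\alpha=0$, a convergence theorem with no lower bound on the objective was already given in [11, Theorem 3].

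(iii) The condition $\{\lambda_n\}\in\ell^2$ is not used in the proof, but it follows from Assumption 1 unless $g=0$. Indeed, if $C\ne\mathcal H$, there are $w\in C$ and $0\ne p\in N_C(w)$. From $g\le\frac{L_g}2\|\cdot-w\|^2$ we obtain

$$g^*(p/\beta_n)-\sigma_C(p/\beta_n)\ge\frac{\|p\|^2}{2L_g\beta_n^2}.$$

So (IV) forces $\sum\lambda_n/\beta_n<+\infty$, while (2) gives $\lambda_n\beta_n\le2/L_g$. Hence $\sum\lambda_n^2<+\infty$.

## 4 Conclusions

Under Assumption 1, which is implied by the hypotheses of [7], the weak convergence of Algorithm 1 and the convergence of its objective values both follow from inequality (6), taken at $s=K$ and at $s=0$. Apart from basic convex analysis, the argument uses only the Descent Lemma, the convergence of bounded monotone sequences and the Opial lemma.
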